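# Sharp Thresholds for Sum-of-Squares and Quantum Relaxations of the Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three lower bounds on the relative entropy that Bach derived from moment matrices: the optimal one, its sum-of-squares relaxation, and a cheaper quantum relaxation with a learned metric. The three are nearly indistinguishable in small experiments. We ask from which polynomial degree $r$ each of them recovers the entropy per spin of a Gibbs distribution on $\{-1,1\}^n$. For high-temperature Ising models on arbitrary graphs, the optimal and sum-of-squares bounds have the same sharp threshold, which is the discrete Fisher information of the distribution. For weak interactions of any order, we obtain their common value at every degree as an entropic transport formula. In contrast, for Ising models at any temperature whose local fields are bounded above and away from zero, the quantum relaxation has threshold $n/2$, whatever the metric. This is the degree at which the moments determine the distribution. The separation extends to log-partition functions.

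## 1 Introduction

Variational inference relies on lower bounds on the relative entropy $D(p\|q)$ that use only moments of $p$ and $q$. Given a feature map, Bach [1] defined a chain of such bounds,
$$D(p\|q)\;\geq\; D^{\rm OPT}\;\geq\; D^{\rm SOS}\;\geq\; D^{\rm QT}.$$
The first is the best bound that the moments allow. The second requires sum-of-squares (SOS) certificates. The third is a maximal quantum divergence, optimized over a metric on the features. In the experiments of [1] the last step loses almost nothing, which makes the quantum relaxation the attractive choice.

Those experiments involve at most twenty variables. We study the regime of many variables, with $q$ uniform on $\{-1,1\}^n$ and all monomials of degree at most $r$ as features. The relative entropy of a Gibbs distribution is then of order $n$, and we call a bound *asymptotically exact* if its error is $o(n)$. Two questions arise.

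(1) **Information in the moments.** From which level $r$ do the moments certify the entropy per spin, and what do they certify below this level?

(2) **Cost of the relaxations.** Do the SOS and quantum bounds become asymptotically exact at the same level?

**Contributions.** Let $\mathcal I(p)$ be the discrete Fisher information, that is, the mean Fourier degree of $\sqrt{dp/dq}$.

- Under a zero-freeness condition, $D^{\rm OPT}$ and $D^{\rm SOS}$ are both asymptotically exact if and only if $r\geq\mathcal I(p)-o(n)$ (Theorem 1). The condition holds for all Ising models with bounded fields and $\max_i\sum_j|J_{ij}|\leq0.3$.
- For weak interactions of any order, we identify both bounds up to $o(n)$ at every level (Theorem 2).
- For Gibbs distributions of bounded interaction order with local fields bounded above and away from zero, $D^{\rm QT}$ is asymptotically exact if and only if $r\geq n/2-o(n)$ (Theorem 3). No high-temperature assumption is needed here.

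For example, take couplings $\pm0.1$ on any 3-regular graph. The SOS bound is asymptotically exact with matrices of size $1.12^n$, while the quantum bound needs size $2^{n-o(n)}$.

**Related work.** Beyler and Bach [2] studied quantum hierarchies on the hypercube numerically and showed that they are exact with all $2^n$ features. Holzmüller and Bach [3] proved limits on these relaxations in fixed continuous dimension. The closed-form bound of [4] comes with a characterization of exact equality. With our features it is a special case of $D^{\rm QT}$, so our negative result applies to it.

Question (1) concerns $2r$-wise independent distributions. Permutation-invariant problems of this kind reduce to one variable, where orthogonal polynomials apply [5, 6, 7]. The link between the Dirichlet form and the Fourier degree of functions concentrated on small sets underlies the uncertainty principle of Polyanskiy and Samorodnitsky [8], which is sharp in terms of cardinalities. Interacting models have no one-variable reduction, and their threshold is not a function of their entropy. We use complex analysis in place of symmetry.

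## 2 Review of the relaxations on the hypercube

**Notation.** Throughout, $q$ is uniform, $p$ has a positive density $g=dp/dq\propto e^h$, and $D=D(p\|q)$. We write $\langle a,b\rangle=\mathbb E_q[a^*b]$, also for vector-valued functions, and $a=\sum_S\hat a(S)x^S$. The space $\mathcal P_r$ consists of the functions of degree at most $r$, and $\mathcal S_r$ of the sums of squares of real functions in $\mathcal P_r$.

Let $x^{(i)}$ be $x$ with coordinate $i$ flipped. We define
$$N_ia(x)=\tfrac12\big(a(x)-a(x^{(i)})\big),\qquad N=\sum_iN_i,\qquad T_za=\sum_Sz^{|S|}\hat a(S)x^S\quad(z\in\mathbb C).$$
Thus $Nx^S=|S|x^S$, and $|N_ih|$ is the size of the local field at site $i$. For $\rho\in(0,1]$, $T_\rho$ is the Markov operator whose kernel $k_\rho$ flips each coordinate independently with probability $(1-\rho)/2$. The symbol $\oint$ denotes the average over $\omega=e^{it}$ in the unit circle.

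The Fisher information is
$$\mathcal I(p)=\langle\sqrt g,N\sqrt g\rangle=\frac12\sum_{i=1}^n\mathbb E_p\Big[1-\frac1{\cosh(N_ih)}\Big].$$

We specialize [1] to $f(t)=t\log t-t+1$ and $\varphi(x)=d^{-1/2}(x^S)_{|S|\leq r}$, where $d=\dim\mathcal P_r$.

**Optimal bound.** By [1, Section 5], $D_r^{\rm OPT}$ is the infimum of $D(p'\|q')$ over distributions $p',q'$ that agree with $p,q$ respectively on $\mathcal P_{2r}$.

**SOS bound.** Writing the two potentials of [1, Section 6] as $v$ and $1-W$, we have
$$D_r^{\rm SOS}=\sup_{v,W\in\mathcal P_{2r}}\ \mathbb E_pv+1-\mathbb E_qW\quad\text{such that}\quad\forall t\geq0,\ \ W-tv+t\log t-t\in\mathcal S_r.\tag{1}$$

We use one source of feasible points.

> **(F)** If $Y\in\mathcal S_m$ and $P,Q$ are polynomials of degree at most $l$ with $e^P\leq Q$ on $[0,\infty)$, then $(v,W)=(P(Y),Q(Y))$ is feasible at every level $r\geq lm$.

Indeed, $Q-tP+t\log t-t$ is non-negative on $[0,\infty)$. It therefore equals $\sigma_0(y)+y\sigma_1(y)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $l$.

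**Quantum bound.** Let $G$ be the compression to $\mathcal P_r$ of multiplication by $g$. Factoring the metric $V$ of [1, Lemma 2] gives
$$D_r^{\rm QT}=\sup_\xi\ \langle\xi,f(G)\xi\rangle,\tag{2}$$
where $\xi$ is vector-valued, has components in $\mathcal P_r$, and satisfies $|\xi(x)|=1$ for all $x$. The choice $\xi=1$ gives the bound of [4]. The choice $\xi=\varphi$ gives $\tilde D_r=\frac1d\operatorname{tr}f(G)$, which here is both the standard and the maximal quantum divergence.

## 3 Stable functions

For $R>1$, we call a positive function $u$ *$R$-stable* if $\sum_S\hat u(S)z^S\neq0$ whenever $\max_i|z_i|<R$. We set $\kappa=R/(R-1)^2$. For each $x$, stability gives a factorization
$$T_zu(x)=\hat u(\emptyset)\prod_{j=1}^n\big(1-\alpha_j(x)z\big),\qquad|\alpha_j(x)|\leq1/R,\tag{3}$$
which defines logarithms and real powers of $T_zu$ for $|z|<R$. The following lemmas are proved in the appendices.

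**Lemma 1.** *Let $u$ be $R$-stable.*

*(a) For every real $s$, we have $(T_zu)^s=\sum_{j\geq0}a_jz^j$ for $|z|<R$, with real $a_j\in\mathcal P_j$.*

*(b) On $\operatorname{Re}\tau\leq0$, the second derivatives in $\tau$ of $\log T_{e^\tau}u(x)$ and of $\log\langle u,T_{e^\tau}u\rangle$ have modulus at most $\kappa n$.*

**Lemma 2 (Ising models).** *Let $h=\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i$, where $J$ is symmetric with zero diagonal. Suppose that $\sum_j|J_{ij}|\leq0.3$ and $|b_i|+\sum_j|J_{ij}|\leq L$ for all $i$. Then $\sqrt g$ is $R$-stable for some $R>1$ depending only on $L$.*

For interactions of higher order, we use
$$[h]=\max_i\sum_{S\ni i}2^{|S|}|\hat h(S)|.$$

**Lemma 3 (Weak interactions).** *If $[h]\leq1/24$, then for every $\rho\in(0,1]$ there is a $\frac32$-stable function $u$ with*
$$g=u\cdot T_\rho u.\tag{4}$$

Eq. (4) is a symmetric Sinkhorn scaling equation [9]. For $\rho=1$ its solution is $\sqrt g$.

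## 4 Upper bounds on the optimal relaxation

To bound $D_r^{\rm OPT}$ from above, we construct a $2r$-wise independent distribution with a large density at prescribed points.

**Proposition 1.** *Let $u$ be $R$-stable and $\rho\in(0,1)$. There is a distribution $q'$ that agrees with $q$ on $\mathcal P_{2r}$ and satisfies $dq'/dq\geq\rho^ru/T_\rho u$. Consequently, for every $p$,*
$$D-D_r^{\rm OPT}\;\geq\;\mathbb E_p\log\frac u{T_\rho u}+r\log\rho.\tag{5}$$

*Proof.* Set $\chi_z=T_{\sqrt\rho\,z}u$ and
$$B_z=z^{2r}\,\frac{\chi_{1/z}}{\chi_z},\qquad0<|z|\leq1.$$
On the unit circle, $\chi_{1/z}=\overline{\chi_z}$, so $|B_z|=1$. Moreover, $B_{\sqrt\rho}=\rho^ru/T_\rho u$.

Let $W\in\mathcal P_{2r}$ be real. By Lemma 1(a), $1/\chi_z=\sum_ja_jz^j$ with $a_j\in\mathcal P_j$. Hence
$$\mathbb E_q[WB_z]=\sum_{j\geq0}z^{2r+j}\,\mathbb E_q[Wa_j\chi_{1/z}].$$
Since $Wa_j$ has degree at most $2r+j$, the last expectation is a polynomial in $1/z$ of degree at most $2r+j$. Every term of the series is thus a polynomial in $z$. The series converges uniformly on the unit circle, so $\mathbb E_q[WB_z]$ extends holomorphically to $z=0$.

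Poisson's formula now gives $\mathbb E_q[WB_{\sqrt\rho}]=\mathbb E_q[W\beta]$, where
$$\beta=\operatorname{Re}\oint B_\omega\,\frac{1-\rho}{|\omega-\sqrt\rho|^2}\ \in[-1,1].$$
We take $dq'/dq=1-\beta+B_{\sqrt\rho}$. Eq. (5) follows from $D_r^{\rm OPT}\leq D(p\|q')$. ∎

## 5 Lower bounds on the SOS relaxation

The matching certificate is a high power of a sum of squares of bounded degree. This reduces the constraints in Eq. (1) to the one-variable statement (F).

**Proposition 2.** *Fix $R>1$, $\rho_0\in(0,1]$ and $\varepsilon>0$, and let $n$ be large enough in terms of these constants. Suppose that $g=u\psi$, where $u$ is $R$-stable, $\psi=T_\rho u$ and $\rho\in[\rho_0,1]$. Set*
$$r_*=\langle u,N\psi\rangle,\qquad D_*=\mathbb E_p\log\psi^2-r_*\log\rho.$$
*Then, for every $r$,*
$$D_r^{\rm SOS}\;\geq\;\min\Big\{1,\frac r{r_*+\varepsilon n}\Big\}\,D_*-\varepsilon n.$$

*Proof.* We proceed in four steps.

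**Typical points.** The kernel of $T_\rho$ is symmetric and non-negative, and
$$2|a(x)a(y)|\leq|a(x)|^2\frac{u(y)}{u(x)}+|a(y)|^2\frac{u(x)}{u(y)}.$$
This gives the Schur test $T_\rho\preccurlyeq\operatorname{diag}(\psi/u)$. Both sides are positive definite, so $\operatorname{diag}(u/\psi)\preccurlyeq T_\rho^{-1}$. Evaluating at $T_\rho a$ yields
$$\mathbb E_p\,|T_\rho a/\psi|^2\leq\langle a,T_\rho a\rangle\quad\text{for all }a.\tag{6}$$

The weights $\rho^{|S|}\hat u(S)^2$ sum to $\mathbb E_qg=1$. Under them, $|S|$ has mean $r_*$ and, by Lemma 1(b), variance at most $\kappa n$. Taking $a=(N-r_*)u$ and then $a=T_\omega u$ in Eq. (6), we get
$$\mathbb E_p(N\psi/\psi-r_*)^2\leq\kappa n,\qquad\mathbb E_p\oint|T_{\rho\omega}u/\psi|^2\leq1.$$
Outside a set of $p$-probability $O(n^{-1/2})$, we therefore have
$$\Big|\frac{N\psi(x)}{\psi(x)}-r_*\Big|\leq n^{3/4},\qquad\oint\Big|\frac{T_{\rho\omega}u(x)}{\psi(x)}\Big|^2\leq n.\tag{7}$$

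**A sum of squares of bounded degree.** Let $M$ be a large constant, and set
$$K=\lceil n/M\rceil,\qquad j_0=\lfloor r_*/K\rfloor,\qquad b=\lceil M^{4/5}\rceil,\qquad m=j_0+b.$$
Expand $(T_zu)^{1/K}=\sum_ja_jz^j$ as in Lemma 1(a), and define
$$Y=\sum_{j\leq m}\rho^ja_j^2\ \in\mathcal S_m.$$
Parseval's identity and Jensen's inequality give $Y^K\leq\oint|T_{\sqrt\rho\,\omega}u|^2$, hence
$$\mathbb E_qY^K\leq\langle u,T_\rho u\rangle=1.\tag{8}$$
In particular, $Y\leq2^{n/K}\leq2^M$ everywhere.

**Size of $Y$ at typical points.** Fix $x$ satisfying Eq. (7), and consider
$$F(t)=e^{-ij_0t}\Big(\frac{T_{\rho e^{it}}u(x)}{\psi(x)}\Big)^{1/K}=\sum_jc_je^{i(j-j_0)t},\qquad c_j=\frac{\rho^ja_j(x)}{\psi(x)^{1/K}}.$$
For large $n$, we have $\oint|F|^2\leq n^{1/K}\leq2$. By Eq. (7) and Lemma 1(b), we also have $|\log F(t)|\leq2|t|+\kappa Mt^2/2$. Thus $|F-1|\leq1/4$ for $|t|\leq t_1$, where $t_1$ is a multiple of $M^{-1/2}$ depending only on $R$.

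The Fejér kernel $\Phi(t)=\sum_{|j|<b}(1-|j|/b)e^{ijt}$ has mean one, and $0\leq\Phi(t)\leq\pi^2/(bt^2)$ on $[-\pi,\pi]$. The Cauchy–Schwarz inequality on $|t|>t_1$ gives
$$\Big|\oint F\Phi-1\Big|\leq\frac14+O\Big(\frac1{b\,t_1^{3/2}}\Big)\leq\frac12$$
for large $M$. Some $j$ with $|j-j_0|<b$ therefore has $|c_j|\geq1/(4b)$.

For this $j$, we have $Y(x)\geq\rho^{-j}c_j^2\,\psi(x)^{2/K}$ and $Kj\geq r_*-Kb$. It follows that
$$K\log Y(x)\geq\log\psi(x)^2-r_*\log\rho-K\big[b\log(1/\rho_0)+\log(16b^2)\big].$$
At the remaining points we use $\log^+Y\geq0$, where $\log^+=\max\{\log,0\}$, together with $\psi^2\leq2^n$ and $r_*\leq n$. Choosing first $M$ and then $n$ large, we obtain
$$K\,\mathbb E_p\log^+Y\geq D_*-\varepsilon n/2,\qquad Km\leq r_*+\varepsilon n,\qquad K\leq\varepsilon n/4.\tag{9}$$

**The certificate.** There is a polynomial $P$, depending only on $M$, with $P\leq\log^+$ on $[0,\infty)$ and $P\geq\log^+-1$ on $[0,2^M]$. To construct it, approximate $\log^+y-1/2$ within $1/4$ on $[0,2^{M+1}]$ and subtract a high power of $y/(3\cdot2^{M-1})$.

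Let $l=\min\{K,\lfloor r/m\rfloor\}$. If $l\geq\deg P$, then $e^{lP(y)}\leq1+y^l$ shows that $(v,W)=(lP(Y),1+Y^l)$ is feasible by (F). Eq. (8) gives $\mathbb E_qW\leq2$. If $l<\deg P$, we use $D_r^{\rm SOS}\geq0$ and $\log^+Y\leq M$. In both cases,
$$D_r^{\rm SOS}\geq l\,\mathbb E_p\log^+Y-K-O_M(1).$$
Since $l\geq K\min\{1,r/(Km)\}-1$, the result follows from Eq. (9). ∎

## 6 Limits of the optimal and SOS relaxations

In this section, $o(n)$ denotes a quantity that depends only on $n$ and $R$.

### 6.1 The threshold is the Fisher information

**Theorem 1.** *If $\sqrt g$ is $R$-stable, in particular under the assumptions of Lemma 2, then for all $r$,*
$$\frac{(\mathcal I(p)-r)_+^2}{2\kappa n}\;\leq\;D-D_r^{\rm OPT}\;\leq\;D-D_r^{\rm SOS}\;\leq\;2\,(\mathcal I(p)-r)_++o(n).$$

*Proof.* Take $u=\sqrt g$ and $\rho=e^{-\theta}$. Lemma 1(b) gives
$$\log\frac u{T_\rho u}\geq\theta\,\frac{Nu}u-\frac{\kappa n\theta^2}2,$$
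and $\mathbb E_p[Nu/u]=\mathcal I(p)$. Optimizing Eq. (5) over $\theta>0$ proves the first inequality.

For the last inequality, apply Proposition 2 with $\rho=1$, so that $r_*=\mathcal I(p)$ and $D_*=D$. Gross's logarithmic Sobolev inequality [10] states that $D\leq2\mathcal I(p)$. Hence $D-D_r^{\rm SOS}\leq2(\mathcal I(p)-r)_++3\varepsilon n$ for large $n$. ∎

### 6.2 The value at every level

Consider the entropic cost of transporting $p$ to itself with the noise kernel,
$$\Lambda(\rho)=\min_\pi\ D\big(\pi\,\big\|\,p(x)k_\rho(x,y)\big),$$
where $\pi$ ranges over the couplings of $p$ with itself. We define
$$\Delta(r)=\sup_{0<\rho\leq1}\big\{\Lambda(\rho)+r\log\rho\big\}.$$

We recall the dual form of $\Lambda$, due to Donsker and Varadhan [11]. For $u>0$, set $\pi_u(x,y)=p(x)k_\rho(x,y)u(y)/T_\rho u(x)$. Expanding $D(\pi\|\pi_u)\geq0$ gives
$$\Lambda(\rho)\geq\mathbb E_p\log(u/T_\rho u).\tag{10}$$
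If $u$ solves Eq. (4), then $\pi_u$ is symmetric and hence a coupling, so equality holds.

**Theorem 2.** *Suppose that Eq. (4) has an $R$-stable solution for every $\rho\in(0,1]$, as is the case when $[h]\leq1/24$. Then for all $r$,*
$$\Delta(r)\;\leq\;D-D_r^{\rm OPT}\;\leq\;D-D_r^{\rm SOS}\;\leq\;\Delta(r)+o(n).$$

*Proof.* The first inequality follows from Eq. (5), the equality case of Eq. (10), and $\Lambda(1)=0$.

For the last one, fix $\varepsilon,\rho_0\in(0,1/2]$ and set $r'=r-\varepsilon n$. The function $\Lambda$ is an infimum of continuous functions with values in $[0,\infty]$, so it is upper semicontinuous. We can thus choose $\rho$ maximizing $\Lambda(\rho)+r'\log\rho$ on $[\rho_0,1]$. Let $u$ solve Eq. (4) for this $\rho$, and define $\psi$ and $r_*$ as in Proposition 2. Then $\mathbb E_p\log\psi^2=D-\Lambda(\rho)$.

By Eq. (10), the function $\sigma\mapsto\mathbb E_p\log(u/T_\sigma u)+r'\log\sigma$ is also maximal on $[\rho_0,1]$ at $\sigma=\rho$. Its derivative in $\log\sigma$ at that point is $r'-r_*$. There are two cases.

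- If $\rho>\rho_0$, then $r_*\leq r'$, with equality unless $\rho=1$. Proposition 2 gives
$$D-D_r^{\rm SOS}\leq\Lambda(\rho)+r'\log\rho+\varepsilon n\leq\Delta(r)+\varepsilon n\big(1+\log(1/\rho_0)\big).$$
- If $\rho=\rho_0$, then $r'\leq r_*$. Since $\hat u(\emptyset)\leq1$, Eq. (3) gives $\log\psi^2\leq2\rho_0n$ and $r_*=\mathbb E_p[N\psi/\psi]\leq2\rho_0n$. Therefore
$$D-D_r^{\rm SOS}\leq D\leq\Delta(r)+2\rho_0n+(2\rho_0+\varepsilon)\,n\log(1/\rho_0).$$

We conclude by taking first $\rho_0$ and then $\varepsilon$ small. ∎

For these models, requiring SOS certificates therefore costs $o(n)$ at every level.

## 7 The quantum relaxation

The quantum relaxation is limited by the number of non-zero local fields, however weak they are. For $\eta>0$, let
$$\mathcal J_\eta(p)=\frac12\sum_{i=1}^np\big(|N_ih|\geq\eta\big).$$

**Theorem 3.** *(a) For all $k,L,\eta,\varepsilon>0$, there are $c>0$ and $n_0$ with the following property. If $n\geq n_0$, $h\in\mathcal P_k$, $\max_{i,x}|N_ih(x)|\leq L$ and $r\leq\mathcal J_\eta(p)-\varepsilon n$, then*
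$$D-D_r^{\rm QT}\geq cn.$$

*(b) For every $p$, we have $D-D_r^{\rm QT}\leq D-\tilde D_r\leq\log(2^n/d)$.*

*In particular, if $h\in\mathcal P_k$ and $\eta\leq|N_ih|\leq L$ everywhere, then $D_r^{\rm QT}$ is asymptotically exact if and only if $r\geq n/2-o(n)$.*

Part (b) is standard. The quantity $\log d-\tilde D_r$ is the von Neumann entropy of $\mathbb E_p[\varphi\varphi^*]$. This matrix is a mixture of pure states, so its entropy is at most the Shannon entropy $n\log2-D$ of $p$. The rest of this section proves (a).

### 7.1 The error as a family of least-squares problems

Fix $\xi$ as in Eq. (2), so that $D=\langle\xi,f(g)\xi\rangle$. As in [1, 4], we use the representation
$$f(t)=\int_0^\infty\frac{(t-1)^2}{t+\lambda}\,\frac{\lambda\,d\lambda}{(1+\lambda)^2}.$$
The integrand equals $\lambda/(t+\lambda)$ plus an affine function of $t$, and affine functions contribute equally for $g$ and $G$. Thus
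$$D-\langle\xi,f(G)\xi\rangle=\int_0^\infty\lambda\,\big\langle\xi,[(g+\lambda)^{-1}-(G+\lambda)^{-1}]\xi\big\rangle\,d\lambda.$$

For the norm $\|v\|_\lambda^2=\mathbb E_q[(g+\lambda)|v|^2]$, the orthogonal projection of $\xi/(g+\lambda)$ onto $\mathcal P_r$ is $(G+\lambda)^{-1}\xi$. The inner product above is the squared distance between the two. Since $\xi-\lambda\xi/(g+\lambda)=g\xi/(g+\lambda)$, we get
$$D-\langle\xi,f(G)\xi\rangle=\int_0^\infty\Big\|\frac{g\,\xi}{g+\lambda}-v_\lambda\Big\|_\lambda^2\,\frac{d\lambda}\lambda,\tag{11}$$
where $v_\lambda$ is the projection of $g\xi/(g+\lambda)$ onto $\mathcal P_r$. Note that $\|v_\lambda\|_\lambda^2\leq\mathbb E_q[g^2/(g+\lambda)]\leq1$.

### 7.2 Low-degree functions are small where $g$ is close to $\lambda$

**Lemma 4.** *Under the assumptions of Theorem 3(a), there are a set $\Omega$ with $p(\Omega)\geq\varepsilon/3$ and a constant $c_2=c_2(k,L,\eta,\varepsilon)>0$ such that, for large $n$, all $\lambda>0$ and all vector-valued $v\in\mathcal P_r$ with $\|v\|_\lambda\leq1$,*
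$$\mathbb E_q\big[1_\Omega\,|v|^2\sqrt{g\lambda}\big]\leq e^{-c_2n}.$$

The proof shows that $g^{1/4+it}v$ has degree at most about $r$ for all bounded $t$, although multiplication by $g^{it}$ raises the mean degree to about $\mathcal J_\eta(p)$. Imaginary powers play a similar role in Petz's analysis of equality in data processing [12].

*Proof.* Center $h$ so that $\mathbb E_qh=0$, which gives $|h|\leq Ln$. Set $\delta=\varepsilon/3$ and $a=2r/n+3\delta\leq1$.

**The set $\Omega$.** Choose a polynomial $\theta$ that maps $[-L,L]$ to $[0,1]$ and, on that interval, satisfies $\theta(y)\geq1-\delta$ for $|y|\geq\eta$ and $\theta(y)\leq\delta$ for $|y|\leq\eta/2$. Define
$$\Theta=\frac1n\sum_i\theta(N_ih),\qquad\Omega=\{\Theta\geq a+\delta\}.$$
The function $\Theta$ has values in $[0,1]$ and degree at most $k'=k\deg\theta$. Moreover, $\mathbb E_p\Theta\geq2\mathcal J_\eta(p)/n-\delta\geq a+2\delta$, so $p(\Omega)\geq\delta$.

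**Upper bound on the degree.** Let $m=\lfloor\gamma n\rfloor$, where $0<\gamma\leq\delta/(2k')$ will be fixed below, and set
$$\zeta_z=\sqrt\lambda\,(g/\lambda)^z\,\Theta^mv,\qquad0\leq\operatorname{Re}z\leq1/2.$$
Since $g^s\lambda^{1-s}\leq g+\lambda$ for $s\in[0,1]$, we have $\|\zeta_z\|\leq1$ in $L^2(q)$ on this strip. Let $\Pi$ be the projection onto degrees larger than $r+\delta n$.

Up to a constant of modulus one, $\zeta_{it}=e^{ith}\zeta_0$, and $\zeta_0$ has degree at most $r+\delta n/2$. The first $J=\lceil\delta n/(2k)\rceil$ terms of the Taylor series of $e^{ith}$ have degree at most $\delta n/2$. The remainder is bounded by $(e|t|Ln/J)^J$. Hence
$$\|\Pi\zeta_{it}\|\leq e^{-\delta n/(2k)}\quad\text{for }|t|\leq t_1=\delta/(2e^2kL).$$

The function $\log\|\Pi\zeta_z\|$ is subharmonic and non-positive on the strip. By the two-constants theorem [13, Section 4.3], it is at most $-\delta n/(2k)$ times the harmonic measure of the segment $[-it_1,it_1]$ seen from $z$. This harmonic measure is bounded below on compact subsets of the open strip. With $t_2=1/(\eta\delta)$, we obtain $c_1>0$, *independent of $\gamma$*, such that $\|\Pi\zeta_{1/4+it}\|^2\leq e^{-c_1n}$ for $|t|\leq t_2$. Writing $\zeta=\zeta_{1/4}$, we conclude that
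$$\langle\zeta_{1/4+it},N\zeta_{1/4+it}\rangle\leq(r+\delta n)\|\zeta\|^2+ne^{-c_1n}\quad\text{for }|t|\leq t_2.\tag{12}$$

**Lower bound on the degree.** For each site $j$,
$$\langle\zeta_{1/4+it},N_j\zeta_{1/4+it}\rangle=\tfrac12\|\zeta\|^2-\tfrac12\mathbb E_q\big[e^{-2itN_jh(x)}\zeta(x)^*\zeta(x^{(j)})\big].$$
Averaging over $t\in[-t_2,t_2]$ replaces the exponential by $s(N_jh)$, where $s(y)=\sin(2t_2y)/(2t_2y)$. Since $|N_jh|$ does not depend on $x_j$, the average is at least
$$\tfrac12\,\mathbb E_q\big[(1-|s(N_jh)|)\,|\zeta|^2\big].$$
Our choice of $t_2$ gives $1-|s|\geq\theta-\delta$ on $[-L,L]$. Summing over $j$ and comparing with Eq. (12), we get
$$\mathbb E_q\big[(\Theta-a)|\zeta|^2\big]\leq2e^{-c_1n}.$$

**Conclusion.** The measure $\mu=|v|^2\sqrt{g\lambda}\,q$ has mass at most one, and $|\zeta|^2q=\Theta^{2m}\mu$. Separating the contributions of $\Omega$ and of $\{\Theta<a\}$ gives
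$$\delta(a+\delta)^{2m}\mu(\Omega)\leq a^{2m}+2e^{-c_1n}.$$
Thus $\delta\mu(\Omega)\leq(1+\delta)^{-2m}+2\delta^{-2m}e^{-c_1n}$. Choosing $\gamma$ so that $2\gamma\log(1/\delta)\leq c_1/2$ proves the lemma. ∎

### 7.3 Proof of Theorem 3(a)

Let $\Omega_\lambda=\Omega\cap\{\lambda\leq g\leq\lambda e^{c_2n}\}$. On this set we have $|g\xi/(g+\lambda)|\geq1/2$ and $g\leq e^{c_2n/2}\sqrt{g\lambda}$. Using $|y-y'|^2\geq|y|^2/2-|y'|^2$ and Lemma 4, we obtain
$$\Big\|\frac{g\,\xi}{g+\lambda}-v_\lambda\Big\|_\lambda^2\;\geq\;\tfrac18\,p(\Omega_\lambda)-\mathbb E_p\big[1_{\Omega_\lambda}|v_\lambda|^2\big]\;\geq\;\tfrac18\,p(\Omega_\lambda)-e^{-c_2n/2}.$$

We integrate over $\log\lambda\in[-(2L+c_2)n,\,2Ln]$. Since $|\log g|\leq2Ln$, each $x\in\Omega$ belongs to $\Omega_\lambda$ on a subinterval of length $c_2n$. Eq. (11) then gives
$$D-\langle\xi,f(G)\xi\rangle\geq\frac{\varepsilon c_2}{24}\,n-(4L+c_2)\,n\,e^{-c_2n/2},$$
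uniformly in $\xi$. ∎

## 8 Relaxed log-partition functions

Let $C_r^{\rm SOS}(h)$ and $C_r^{\rm QT}(h)$ be the upper bounds on $\log Z=\log\mathbb E_qe^h$ from [1, Section 9]. Each is the supremum, over normalized candidate moments, of the mean of $h$ minus the corresponding relaxed divergence.

**Corollary 1.** *Let $h$ be an Ising Hamiltonian with $|b_i|+\sum_j|J_{ij}|\leq L$ for all $i$.*

*(a) If $r\geq4Ln$ is even, then $C_r^{\rm SOS}(h)\leq\log Z+e^{-r/8}$.*

*(b) If $r\leq\mathcal J_\eta(p)-\varepsilon n$ and $n$ is large, then $C_r^{\rm QT}(h)\geq\log Z+cn$, with $c$ as in Theorem 3.*

*Proof.* Part (b) follows from Theorem 3 by taking the moments of $p$ as candidates.

For (a), let $Q(y)=\sum_{j<r}y^j/j!+e^{Ln}y^r/r!$. Taylor's formula gives $Q(y)\geq e^y$ for $y\leq Ln$. For $|y|\leq Ln$, it also gives
$$Q(y)\leq e^y+e^{r/4}(e/4)^r\leq e^y+e^{-r/8}.$$
Since $1\pm x_i$ and $1\pm x_ix_j$ belong to $\mathcal S_1$, so does $Ln-h$. With $Z'=\mathbb E_qQ(h)$, the pair $(h-\log Z',\,Q(h)/Z')$ is thus feasible by (F). This gives $C_r^{\rm SOS}(h)\leq\log Z'$, and we conclude using $Z\geq1$. ∎

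## 9 Examples

**Cubic graphs.** Take couplings $\pm\beta$ on a 3-regular graph, with no external field and $0<\beta\leq0.1$. Then $\beta\leq|N_ih|\leq3\beta$. The optimal and SOS threshold is
$$\mathcal I(p)\leq\frac n2\Big(1-\frac1{\cosh3\beta}\Big)<0.022\,n,$$
while the quantum threshold is $n/2$. Their ratio is unbounded as $\beta\to0$.

**The Markov chain of [1, Section 10.1].** Here the variables $y_i=x_ix_{i+1}$ are independent and equal to $-1$ with probability $1/4$. A certificate of level $r$ in $y$ has level $2r$ in $x$. Theorem 1, applied to $y$, shows that the SOS bound is asymptotically exact at level $(1-\sqrt3/2)n\approx0.134\,n$.

The local field at an interior site is non-zero when $x_{i-1}=x_{i+1}$, which has probability $5/8$. By Theorem 3, the quantum bound has an error of order $n$ at level $\alpha n$ for every $\alpha<5/16$. The two bounds therefore separate as this chain grows.

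**Stability cannot be dropped.** Split the spins into triples, and let $p$ be uniform on the set $A$ of configurations that are constant on each triple. No two points of $A$ are adjacent, so $\mathcal I(p)=n/2$. However, $1_A$ has degree $2n/3$. For $r\geq n/3$, the moments thus force $p'(A)=1$ and $q'(A)=q(A)$, which gives $D_r^{\rm OPT}=D$. A small perturbation gives a counterexample with a positive density.

## 10 Conclusion

We have located the levels at which moment relaxations of the relative entropy become asymptotically exact. Table 1 summarizes them. Learning the metric does not move the threshold of the spectral bound, while SOS certificates reach the threshold of the optimal bound.

| Bound | Threshold | Result |
|---|---|---|
| $D^{\rm OPT}$ | $\mathcal I(p)$ | Theorem 1 |
| $D^{\rm SOS}$ | $\mathcal I(p)$ | Theorem 1 |
| $D^{\rm QT}$, learned metric | $n/2$ | Theorem 3 |
| $\tilde D$, fixed metric | $n/2$ | Theorem 3 |

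*Table 1: Thresholds for the Ising models of Lemma 2 with local fields bounded away from zero.*

The results are asymptotic. In particular, the constant $c$ from our proof of Theorem 3 is very small, so there is no conflict with the experiments of [1].

Several questions remain open: (a) whether the SOS threshold is still $\mathcal I(p)$ at low temperature, (b) whether $\mathcal J_\eta(p)$, for small $\eta$, is the exact quantum threshold when local fields can vanish, and (c) what the exact SOS threshold is for the log-partition function.

## Appendix A. Proof of Lemma 1

For (a), write $T_zu=\hat u(\emptyset)\big(1+\sum_{j\geq1}u_jz^j\big)$ with real $u_j\in\mathcal P_j$, and expand with the binomial series. The coefficient of $z^j$ has degree at most $j$. The resulting Taylor series converges for $|z|<R$ by Eq. (3).

For (b), if $|\alpha|\leq1/R$ and $\operatorname{Re}\tau\leq0$, the second derivative of $\log(1-\alpha e^\tau)$ has modulus at most $\kappa$. This proves the first claim. For the second, it suffices to show that $\sum_S\hat u(S)^2z^{|S|}$ has no zero in $|z|<R$.

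We use Asano's contraction [14]. Suppose that $A+By+Cy'+Eyy'$ does not vanish for $|y|,|y'|<R$. Then $A+Ez$ does not vanish for $|z|<R^2$. Indeed, $A\neq0$, and if $E\neq0$ then $A/E$ is the product of the two roots of $A+(B+C)y+Ey^2$. Applying this to each pair $(y_i,y_i')$ in the product $u(y)u(y')$ of multilinear extensions shows that $\sum_S\hat u(S)^2z^S\neq0$ when $\max_i|z_i|<R^2$. ∎

## Appendix B. Proof of Lemma 2

We use a telescoping recursion in the style of Weitz [15]. Let $\mathbb E_z$ denote evaluation of the multilinear extension at $z$, that is, integration against the complex product measure with means $z_i$. For a set of sites $U$ and real fields $c$ satisfying $|c_i|+\sum_{j\in U}|J_{ij}|\leq L$, let
$$Z_U(c)=\mathbb E_z\exp\Big(\tfrac12\sum_{i<j\in U}J_{ij}x_ix_j+\tfrac12\sum_{i\in U}c_ix_i\Big),$$
and let $m_i$ be the normalized mean of $x_i$ in this model. We prove by induction on $|U|$ that $Z_U(c)\neq0$ and $|m_i|\leq2$ for all $i\in U$.

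Fixing $x_i=\pm1$ leaves a model on $U\setminus\{i\}$ with fields $c_j\pm J_{ij}$ and partition function $Z_\pm\neq0$. We pass from $Z_-$ to $Z_+$ one field at a time. Step $j$ multiplies the partition function by $(1+w_j)/(1-w_j)$, where $w_j=\tanh(J_{ij}/2)\,m_j'$ and $m_j'$ is the mean of $x_j$ when its field equals $c_j$.

By induction, $|w_j|\leq|J_{ij}|$. Hence $\sum_j|\operatorname{artanh}w_j|\leq\operatorname{artanh}(0.3)<0.31$, and
$$e^{c_i}Z_+/Z_-=e^{2\zeta}\quad\text{with}\quad|\operatorname{Im}\zeta|\leq0.31,\quad|\operatorname{Re}\zeta|\leq L/2+0.31.$$
Set $A_\pm=(1+z_i)e^{2\zeta}\pm(1-z_i)$. Then $Z_U(c)=\frac12e^{-c_i/2}Z_-A_+$ and $m_i=A_-/A_+$, so it suffices to show that $|A_-|<2|A_+|$.

For $|z_i|<1$, we have $A_-/A_+=\tanh(\zeta+\operatorname{artanh}z_i)$. The argument has imaginary part at most $\pi/4+0.31$ in absolute value, so
$$|A_-|\leq\tan(\pi/4+0.31)\,|A_+|\leq1.95\,|A_+|.$$
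This extends to $|z_i|\leq1$ by continuity. Since $A_+$ and $A_-$ never vanish together, $|A_-|<2|A_+|$ there. By compactness, the strict inequality persists for $|z_i|\leq R$, for some $R>1$ depending only on $L$. ∎

## Appendix C. Proof of Lemma 3

In this appendix, $\|a\|=\sum_S2^{|S|}|\hat a(S)|$, so that $[a]=\max_i\|N_ia\|$. This norm satisfies
$$\|ab\|\leq\|a\|\|b\|,\qquad\|N_i(ab)\|\leq\|N_ia\|\|b\|+\|a\|\|N_ib\|.$$

**Stability.** We claim that $e^\gamma$ is $\frac32$-stable if $[\gamma]\leq1/12$. The argument is of Kirkwood–Salsburg type. Fix $z$ with $\max_i|z_i|\leq3/2$, and set $\langle a\rangle_\gamma=\mathbb E_z[ae^\gamma]/\mathbb E_z[e^\gamma]$. We prove by induction on $n$ that the denominator is non-zero and that $|\langle x^S\rangle_\gamma|\leq2^{|S|}$ for all $S$.

For any $i$, the function $\gamma'=\gamma-N_i\gamma$ does not involve $x_i$. By induction, $|\langle a\rangle_{\gamma'}|\leq\|a\|$ for all $a$, and $|\langle x^S\rangle_{\gamma'}|\leq\frac34\,2^{|S|}$ if $i\in S$. Since $\|e^{N_i\gamma}-1\|\leq1/8$, we get
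$$|\langle e^{N_i\gamma}\rangle_{\gamma'}|\geq\tfrac78,\qquad|\langle x^Se^{N_i\gamma}\rangle_{\gamma'}|\leq\tfrac78\,2^{|S|}\quad(i\in S).$$
The first bound shows that $\mathbb E_z[e^\gamma]\neq0$, and the ratio of the two completes the induction.

**The noise operator is almost linear on logarithms.** Let $\mathcal R_\rho(\gamma)=\log T_\rho e^\gamma-T_\rho\gamma$. We claim that $[\mathcal R_\rho(\gamma)]\leq1/28$ if $[\gamma]\leq1/12$.

The function $\gamma_t=\log(e^{-tN}e^\gamma)$ solves
$$\partial_t\gamma_t=-N\gamma_t+H_t,\qquad H_t=\tfrac12\sum_j\big(e^{-2N_j\gamma_t}-1+2N_j\gamma_t\big).$$
As long as $[\gamma_t]\leq1/8$, expanding the exponentials gives
$$\|N_iH_t\|\leq(e^{1/4}-1)\sum_j\|N_iN_j\gamma_t\|\leq0.3\,\|NN_i\gamma_t\|.$$

We now use Duhamel's formula $\gamma_t=e^{-tN}\gamma+\int_0^te^{-(t-s)N}H_s\,ds$ and the bound $\int_0^\infty\|Ne^{-sN}a\|\,ds\leq\|a\|$. They show that $y_i=\int_0^t\|NN_i\gamma_s\|\,ds$ satisfies $y_i\leq\frac1{12}+0.3\,y_i$. Therefore
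$$\|N_i(\gamma_t-e^{-tN}\gamma)\|\leq0.3\,y_i\leq\tfrac1{28}.$$
In particular, $[\gamma_t]\leq\frac1{12}+\frac1{28}<\frac18$. By continuity, these bounds hold for all $t\geq0$.

**Fixed point.** Consider the compact convex set of real functions $\gamma$ with $\hat\gamma(\emptyset)=0$ and $[\gamma]\leq1/12$. Map $\gamma$ to $(I+T_\rho)^{-1}(h-\mathcal R_\rho(\gamma))$ with its constant term removed. This map is continuous, and it preserves the set because $\frac1{24}+\frac1{28}\leq\frac1{12}$.

Brouwer's theorem gives a fixed point $\gamma$, for which $\gamma+\log T_\rho e^\gamma-h$ is constant. A positive multiple of $e^\gamma$ then solves Eq. (4), and it is $\frac32$-stable. ∎

## References

[1] F. Bach. Sum-of-squares relaxations for information theory and variational inference. arXiv:2206.13285, 2022.

[2] E. Beyler and F. Bach. Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759, 2024.

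[3] D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. *Journal of Machine Learning Research*, 26, 2025.

[4] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

[5] R. McEliece, E. Rodemich, H. Rumsey and L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Transactions on Information Theory*, 23, 1977.

[6] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059, 2008.

[7] D. Berend, P. Ernst, A. Kontorovich and R. Kumar. Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688, 2024.

[8] Y. Polyanskiy and A. Samorodnitsky. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491, 2016.

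[9] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

[10] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

[11] M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

[12] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Communications in Mathematical Physics*, 105, 1986.

[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. *Journal of the Physical Society of Japan*, 29, 1970.

[15] D. Weitz. Counting independent sets up to the tree threshold. *Proceedings of STOC*, 2006.
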